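# Minimax Sample Sizes for Exploratory General-response Cognitive Diagnostic Models with a Higher-order Probit Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Lee and Gu (2024) proved that higher-order general-response cognitive diagnostic models are identifiable with an unknown Q-matrix, under conditions that do not depend on the response type. We determine how far this guarantee extends to finite samples as the number of attributes $K$ grows. We consider a subscale probit layer with a fixed number of traits and a sign condition on their precision matrix. Parameters are bounded, dispersions are known, and monotonicity holds with a fixed margin. The test has $O(K)$ items, including three known pure items per attribute, and the other rows of the Q-matrix are unrestricted.

For the DINA model, $K^{\kappa+o(1)}$ examinees are necessary and sufficient for exact recovery of the Q-matrix in the worst case. The exponent $\kappa$ is explicit and is attained in polynomial time. With a logit higher-order layer, no polynomial sample size suffices. For the all-effect model, the minimax sample size is $\exp(K^{1/3+o(1)})$ for binary responses, $K^{\Theta(\log\log K)}$ for normal, log-normal and Poisson responses, and polynomial for Gamma responses. All the lower bounds hold within models that satisfy the identifiability conditions of Liu, Lee and Gu.

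**Keywords:** Cognitive Diagnostic Models; Minimax Lower Bound; Population Recovery; Probit Model; Q-matrix.

## 1 Introduction

Cognitive diagnostic models (CDMs) explain item responses through $K$ binary attributes, with a Q-matrix recording which attributes each item requires. Higher-order CDMs (de la Torre and Douglas, 2004) in turn explain the attributes through a few continuous traits. Liu, Lee and Gu (2024) combined a probit higher-order layer with binary, count and continuous responses, and called the resulting models HO-GRCDMs. They proved that an unknown Q-matrix is identifiable, and estimated it by a penalized likelihood that ranges over attribute interactions of all orders.

Their identifiability theorem treats all response types alike, and it treats DINA and all-effect items alike. It does not say how many examinees are needed. This question matters as $K$ grows; a recent application has 28 attributes (Liu, Xu and Gu, 2026). With an unrestricted attribute distribution, order $2^K$ examinees can be necessary, because two Q-matrices may disagree on only one attribute profile. A subscale probit layer has only $O(K)$ parameters, so one might hope that it always makes a polynomial sample size sufficient.

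Existing theory does not settle this. The consistency results of Liu, Xu and Ying (2013), Chen et al. (2015) and Xu and Shang (2018) keep $K$ fixed. Gu and Xu (2023) let $K$ grow, but bound the number of attributes per item and require all $2^K$ profiles to occur in the sample. Lee and Gu (2025) and Lin and Xu (2026) weaken the conditions for identifiability, which is a property of the population distribution. Work on learning with attribute noise (Goldman and Sloan, 1995; Bshouty et al., 2003) aims at small prediction error, for which rare profiles can be ignored.

We prove three results, under conditions M1–M4 of Section 2. *First*, we find the exact minimax exponent for the higher-order DINA model and attain it with a simple algorithm. With one trait, unit slopes and binary responses, the required sample size is $K^{7/2+o(1)}$. *Second*, we show that this polynomial rate depends on the link. Under the logit link, at least $\exp(c\log^2K)$ examinees are needed. *Third*, we show that the all-effect model splits into three regimes according to the response family. Of the families considered by Liu, Lee and Gu, only the Gamma family admits a polynomial sample size. Table 1 summarizes the probit results. To our knowledge, they are the first minimax sample sizes for Q-matrix recovery in a higher-order CDM.

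| Measurement model | Bernoulli | Poisson, normal, log-normal | Gamma |
|---|---|---|---|
| DINA | $K^{\kappa(2)+o(1)}$ | $K^{\kappa(2)+o(1)}$ | $K^{\kappa(a)+o(1)}$ |
| All-effect | $\exp(K^{1/3+o(1)})$ | $K^{\Theta(\log\log K)}$ | $K^{\Theta(1)}$ |

*Table 1: Minimax sample size for exact recovery of $Q$ under M1–M4. The quantities $a$ and $\kappa(\cdot)$ are defined in (2).*

The closest earlier results concern noisy population recovery, where one estimates an arbitrary distribution on $\{0,1\}^K$ from samples with flipped bits. Polyanskiy et al. (2017) and De et al. (2017) found the exponent $1/3$ for that problem, and our binary all-effect upper bound is a reduction to their theorem. Their lower bounds vary the latent distribution freely, which the probit layer forbids. Ours keep the attribute distribution fixed and known, and alter a single item.

We also borrow several techniques. Like De et al., we use polynomials with a high-order zero (Borwein et al., 1999). Moment matching and unbiased polynomial estimation follow the tradition of Cai and Low (2011). Our screening step is related to the filtering of Lovett and Zhang (2015) and to sparse mixture detection (Cai and Wu, 2014).

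Section 2 sets up the model, Section 3 states the main results, and Section 4 describes the estimators. Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Model Setup

We observe the responses $(R_1,\dots,R_J)$ of $N$ independent examinees. Each examinee has a profile $\mathbf A\in\{0,1\}^K$ and a trait vector $\theta\in\mathbb R^D$. The model is

$$
R_j\mid \mathbf A=\alpha\ \sim\ g_{\nu_{j,\alpha}},\qquad
P(A_k=1\mid\theta)=\Phi(\lambda_k\theta_{d(k)}+\lambda_{0k}),\qquad
\theta\sim N(0,\Sigma). \tag{1}
$$

Responses are independent given $\mathbf A$ and depend on $\theta$ only through $\mathbf A$. Attributes are independent given $\theta$, and $d(k)$ is the group of attribute $k$.

### 2.1 Bottom Data Layer

All items use the same family of densities $g_\nu$, which is one of the following:

- Bernoulli with mean $1/(1+e^{-\nu})$;
- Poisson with mean $\nu$;
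- normal with mean $\nu$ and a fixed known variance $\sigma^2$;
- Gamma with rate $\nu$ and a fixed known shape $s$.

The log-normal and logistic-normal families reduce to the normal family by transformation.

Let $\mathbf q_j$ be row $j$ of $Q$. In the *all-effect model*, $\nu_{j,\alpha}$ is any function of the coordinates $\alpha_k$ with $q_{jk}=1$. In the *DINA model*, it equals $\nu_{j1}$ if $\alpha\succeq\mathbf q_j$ and $\nu_{j0}$ otherwise. We use the notation $\nu_{j0},\nu_{j1}$ for single-attribute (pure) items in both models.

**M1.** We have $3K<J\le mK$ for a fixed integer $m\geq4$. The first $3K$ rows of $Q$ are three copies of $\mathbf I_K$. The other rows are unknown nonzero vectors.

**M2.** All $\nu_{j,\alpha}$ lie in a fixed interval $[\nu_-,\nu_+]$, with $\nu_->0$ for the Poisson and Gamma families. For a fixed $\Delta\in(0,\nu_+-\nu_-)$, we have $\nu_{j,\alpha}\ge\nu_{j,\alpha'}+\Delta$ whenever $\alpha\succeq\mathbf q_j$ and $\alpha'\not\succeq\mathbf q_j$.

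Condition M2 adds a margin to the monotonicity condition (15) of Liu, Lee and Gu. It forces a main-effect item to measure at most $(\nu_+-\nu_-)/\Delta$ attributes. Long rows therefore cannot arise in the main-effect model, and we do not study it separately.

### 2.2 Latent Layers

**M3.** The dimension $D$ and the positive definite correlation matrix $\Sigma$ are fixed. Each group has at least $K/(2D)$ attributes. The slopes lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$, and the intercepts lie in a fixed bounded interval containing zero.

**M4.** The matrix $\Omega=\Sigma^{-1}$ has nonpositive off-diagonal entries and nonnegative row sums.

Condition M4 holds for one trait and for equicorrelated traits with nonnegative correlation. It also holds for three traits with correlations in $[0.1,0.3]$, the range simulated by Liu, Lee and Gu. For $K\ge6D$, conditions M1–M3 imply their conditions A, B and C1 and their anchor assumption.

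Let $N_{\rm DINA}(K)$ be the smallest $N$ for which some estimator satisfies $P(\widehat Q=Q)\ge2/3$ under every DINA model obeying M1–M4. Define $N_{\rm all}(K)$ in the same way for all-effect models. Estimators may be randomized and may use the fixed constants above. They do not know the individual item parameters, slopes or intercepts.

We write $x\lesssim y$ if, for every $\varepsilon>0$, we have $x\le K^\varepsilon y$ for all large $K$, uniformly over the models under consideration.

### 2.3 The Role of the Probit Link

Let $\pi_\alpha=P(\mathbf A=\alpha)$. Write $\mathbf 1$ for the all-ones vector, $\mathbf 1^{(k)}$ for the profile that lacks only attribute $k$, and $\pi_{(k)}$ for the probability of that profile. Define

$$
\gamma=\frac{\mathbf 1^\top\Sigma^{-1}\mathbf 1}{\lambda_-^2},\qquad \Lambda=\frac{\lambda_+^2}{\lambda_-^2}.
$$

Under M2, $q_{jk}=0$ exactly when item $j$ treats $\mathbf 1$ and $\mathbf 1^{(k)}$ alike. The probit layer gives these profiles polynomially large probability.

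**Proposition 1.** *Assume M3 and M4.*

*(a) We have $\pi_{\mathbf 1}\gtrsim K^{-\gamma}$ and $\pi_{(k)}\gtrsim K^{-\gamma-\Lambda}$ for all $k$.*

*(b) If all intercepts are zero and $\lambda_k=\lambda_-$ for $k\ge2$, then $\pi_{(1)}\lesssim K^{-\gamma-\lambda_1^2/\lambda_-^2}$.*

For one trait, equal slopes and zero intercepts, the polynomial decay of $\pi_{\mathbf 1}$ is a known fact about Gaussian orthants (see Pinasco et al., 2021). The logit link behaves differently.

**Proposition 2.** *Assume M1–M4, but replace $\Phi$ in (1) by the logistic function. Then, for each response family, $N_{\rm all}(K)\ge N_{\rm DINA}(K)\ge\exp(c\log^2K)$ for some $c>0$ and all large $K$.*

## 3 Minimax Sample Sizes

Define

$$
a=\begin{cases}\min(2,\nu_+/\Delta)&\text{for the Gamma family},\\ 2&\text{for the other families},\end{cases}
\qquad
\kappa(a)=\Big(2-\frac1a\Big)\gamma+\Big(3-\frac2a\Big)\Lambda. \tag{2}
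$$

Condition M2 gives $1<a\le2$. We abbreviate $\kappa=\kappa(a)$.

**Theorem 1 (DINA model).** *Under M1–M4, for each of the four response families,*

$$N_{\rm DINA}(K)=K^{\kappa+o(1)}.$$

*For every fixed $\varepsilon>0$, Algorithm 1 below recovers $Q$ from $N=2\lceil K^{\kappa+\varepsilon}\rceil$ examinees with probability tending to one. It uses $O(NJK\log K)$ operations.*

The intuition for $a=2$ is as follows. In the worst case, the decisive profile has probability $K^{-\gamma-\Lambda}$. The pure items cannot separate it from profiles that lack about $\sqrt K$ attributes, and those have total probability about $K^{-\gamma/2}$. The ratio of variance to squared signal is then $K^{3\gamma/2+2\Lambda}$.

When Gamma rates differ by a factor of more than two, very long response times expose non-mastery more efficiently. For one trait and unit slopes, a rate ratio of three gives $a=3/2$ and lowers the exponent from $7/2$ to $3$.

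**Theorem 2 (All-effect model).** *Under M1–M4, there are constants $c,C>0$ such that the following hold as $K\to\infty$.*

*(a) For Bernoulli responses, $N_{\rm all}(K)=\exp(K^{1/3+o(1)})$.*

*(b) For normal and Poisson responses, $K^{c\log\log K}\le N_{\rm all}(K)\le K^{C\log\log K}$.*

*(c) For Gamma responses, $K^{\kappa-o(1)}\le N_{\rm all}(K)\le K^{C}$.*

The lower bounds in both theorems hold even when the higher-order layer and all items but one are known, and only one entry of $Q$ is in doubt. They therefore also apply to the setting of Liu, Lee and Gu, where only one anchor item per attribute is known.

To dichotomize responses, let $Y_j=1\{R_j\le1\}$ for the Gamma family and $Y_j=1\{R_j>0\}$ otherwise. The mean $\mu(\nu)$ of $Y_j$ is smooth, takes values in $(0,1)$, and has a positive derivative.

**Corollary 1.** *Under M1–M4, in each response family, an estimator that uses only the $Y_j$ needs $\exp(K^{1/3-o(1)})$ examinees to recover $Q$ with probability $2/3$ in every all-effect model.*

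For Gamma responses, dichotomizing thus raises the required sample size from polynomial to stretched exponential.

## 4 Estimators That Attain the Bounds

Each estimator calibrates the pure items on one part of the sample and decides the entries of $Q$ on the rest.

### 4.1 Calibration

**Lemma 1.** *Assume M1–M3. Let $n\ge K$ and $\delta=(\log K)/\sqrt n$. From $n$ examinees one can compute estimates such that, with probability $1-o(1)$, all $\widehat\nu_{j0},\widehat\nu_{j1}$ with $j\le3K$ have error at most $\delta$. In the DINA model, the same holds for estimates $\widehat\mu_{j0}\in[0,1]$ of $\mu_{j0}=\mu(\nu_{j0})$ for all $j>3K$.*

For $j\le 3K$, define a nearly unbiased indicator of non-mastery,

$$
z_j=\frac{\mu(\widehat\nu_{j1})-Y_j}{\mu(\widehat\nu_{j1})-\mu(\widehat\nu_{j0})}. \tag{3}
$$

For the DINA model we need a version indexed by $t\ge1$. If $a=2$, let $z_{j,t}=z_j$. If $a<2$, let $\bar G$ be the survival function of the unit-rate Gamma law with shape $s$, and put

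$$
z_{j,t}=\frac{1\{R_j>\tau\}-\bar G(\widehat\nu_{j1}\tau)}{\bar G(\widehat\nu_{j0}\tau)},\qquad
\tau=\frac{(a-1)\log t+C_0}{\widehat\nu_{j0}}, \tag{4}
$$

where $C_0$ is a sufficiently large constant.

### 4.2 The DINA Model

A non-master of a required attribute responds at the baseline level. The algorithm therefore looks for above-baseline responses among non-masters of attribute $k$. To reduce variance, it keeps only examinees who appear to lack few attributes. Let $L=(\log K)^{C}$ for a sufficiently large constant $C$.

**Algorithm 1** (Q-matrix recovery for the higher-order DINA model).

*Input:* $\varepsilon>0$ and the responses of $2n$ examinees.

1. Calibrate on the first $n$ examinees.
2. For each remaining examinee, compute the screening indicator
$$H=1\Big\{\sum_{l=1}^K z_{K+l,\,K^{1/a}}\le 8LK^{1-1/a}\Big\}.$$
3. For $j>3K$, $k\le K$ and $t\in\{1,2,4,\dots\}$ with $t\le K^{\gamma+\Lambda+1}$, compute the averages $\bar W,\bar Z$ over those examinees of
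$$W=H\,z_{k,t}\,(Y_j-\widehat\mu_{j0}),\qquad Z=H\,(z_{k,t}^2+t^{a-2}).$$
4. Set $\widehat q_{jk}=0$ if $\bar W>K^{\varepsilon/4}\big(\sqrt{\bar Z/n}+t^{a-1}/n\big)$ for some $t$. Otherwise set $\widehat q_{jk}=1$.

### 4.3 The All-effect Model

An all-effect item has no single baseline level. With non-binary responses, we instead estimate a moment of order $\log K$ of the item parameter among non-masters of attribute $k$. This moment reveals whether any of them reach the item's top value. Its variance is polynomial in $K$ for Gamma responses, and has an extra factorial factor for normal and Poisson responses.

A single binary response carries no information beyond its mean. In that case we use population recovery to estimate the success probabilities at $\mathbf 1$ and $\mathbf 1^{(k)}$. Section D gives both procedures.

## 5 Discussion

Under M1–M4, the identifiability theorem of Liu, Lee and Gu can be strengthened to polynomial-sample recovery for DINA items of every response type, and for all-effect Gamma items. It cannot be so strengthened for all-effect items in the other families, or under a logit higher-order layer. The last fact gives a statistical reason for the probit link, in addition to the reasons they offered.

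The results are asymptotic and worst-case, and several questions remain. *First*, the lower bounds use an item that requires almost all attributes. The rates for rows of intermediate length are open. *Second*, the upper bounds assume three known pure items per attribute, known dispersion and a subscale layer. We do not treat bifactor layers or the penalized likelihood estimator. *Third*, the exponent in Theorem 2(c) is not determined. Our all-effect lower bounds also use items that satisfy M2 but need not increase in every attribute, and that stronger monotonicity might reduce the sample size.

## References

Borwein, P., Erdélyi, T., and Kós, G. (1999). Littlewood-type problems on [0,1]. *Proceedings of the London Mathematical Society*, 79:22–46.

Bshouty, N. H., Jackson, J. C., and Tamon, C. (2003). Uniform-distribution attribute noise learnability. *Information and Computation*, 187:277–290.

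Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39:1012–1041.

Cai, T. T. and Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. *IEEE Transactions on Information Theory*, 60:2217–2232.

Chen, Y., Liu, J., Xu, G., and Ying, Z. (2015). Statistical analysis of Q-matrix based diagnostic classification models. *Journal of the American Statistical Association*, 110:850–866.

De, A., O'Donnell, R., and Servedio, R. A. (2017). Sharp bounds for population recovery. arXiv:1703.01474.

de la Torre, J. and Douglas, J. A. (2004). Higher-order latent trait models for cognitive diagnosis. *Psychometrika*, 69:333–353.

Goldman, S. A. and Sloan, R. H. (1995). Can PAC learning algorithms tolerate random attribute noise? *Algorithmica*, 14:70–84.

Gu, Y. and Xu, G. (2023). A joint MLE approach to large-scale structured latent attribute analysis. *Journal of the American Statistical Association*, 118:746–760.

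Lee, S. and Gu, Y. (2025). On theoretical identifiability of discrete latent causal graphical models. arXiv:2505.18410.

Lin, M. and Xu, G. (2026). Characterizing identifiability in Boolean factor models. arXiv:2610.02682.

Liu, J., Lee, S., and Gu, Y. (2024). Exploratory general-response cognitive diagnostic models with higher-order structures. Version of November 2024.

Liu, J., Xu, G., and Ying, Z. (2013). Theory of self-learning Q-matrix. *Bernoulli*, 19:1790–1817.

Liu, J., Xu, Z., and Gu, Y. (2026). Scalable text-embedding-informed cognitive diagnosis of large language models. arXiv:2603.14676.

Lovett, S. and Zhang, J. (2015). Improved noisy population recovery, and reverse Bonami–Beckner inequality for sparse functions. *Proceedings of STOC*, 137–142.

Pinasco, D., Smucler, E., and Zalduendo, I. (2021). Orthant probabilities and the attainment of maxima on a vertex of a simplex. *Linear Algebra and its Applications*, 610.

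Polyanskiy, Y., Suresh, A. T., and Wu, Y. (2017). Sample complexity of population recovery. arXiv:1702.05574.

Xu, G. and Shang, Z. (2018). Identifying latent structures in restricted latent class models. *Journal of the American Statistical Association*, 113:1284–1295.

---

# Supplementary Material

Section A studies the probit layer. Sections B and C prove Theorem 1 and Proposition 2. Sections D and E prove Theorem 2 and Corollary 1.

Throughout, $K$ is large, and $c,C$ are positive constants that do not depend on $K$ and may change between lines. "Polylog" means a factor $(\log K)^{O(1)}$. "Negligible" means smaller than every fixed power of $1/K$.

## A The Probit Layer

Let $\varphi_\Sigma$ be the density of $\theta$, and put

$$u_l(\theta)=P(A_l=0\mid\theta),\quad U(\theta)=\sum_lu_l(\theta),\quad \ell=\frac{\sqrt{2\log K}}{\lambda_-},\quad \eta=(\log K)^{-1/4}.$$

Note that $K^\eta\lesssim1$ and $e^{O(\ell)}K^{-\eta}\to0$. Write $x_+=\max(x,0)$. The usual normal tail bounds give, uniformly for $\|\theta\|=O(\ell)$,

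$$
u_l(\theta)=\exp\{-\lambda_l^2(\theta_{d(l)})_+^2/2+O(\ell)\}. \tag{5}
$$

We also use the identity

$$
\theta^\top\Omega\theta=\sum_d(\Omega\mathbf 1)_d\,\theta_d^2+\sum_{d<d'}(-\Omega_{dd'})(\theta_d-\theta_{d'})^2, \tag{6}
$$

whose coefficients are nonnegative by M4.

*Proof of Proposition 1.* (a) Suppose $\|\theta'\|=O(\ell)$ and $U(\theta')\le1/2$. On the cube $\theta'+[0,1]^D$ we have $\prod_l(1-u_l)\ge1/2$, and both $\varphi_\Sigma$ and $u_k$ vary by factors $e^{O(\ell)}$. Integrating over the cube gives

$$
\pi_{\mathbf 1}\gtrsim\varphi_\Sigma(\theta'),\qquad \pi_{(k)}\gtrsim\varphi_\Sigma(\theta')u_k(\theta'). \tag{7}
$$

Take $\theta'=\sqrt{1+\eta}\,\ell\,\mathbf 1$. By (5), $U(\theta')\to0$ and $u_k(\theta')\gtrsim K^{-\Lambda}$. Also $\varphi_\Sigma(\theta')\gtrsim K^{-\gamma}$, which proves (a).

(b) Fix $\varepsilon\in(0,1)$. If some $\theta_d<(1-\varepsilon)\ell$, then at least $cK$ attributes $l\ge2$ have $u_l\ge K^{\varepsilon-1}$. In that case $P(\mathbf A=\mathbf 1^{(1)}\mid\theta)$ is negligible.

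Otherwise $u_1\le K^{-(1-\varepsilon)^2\lambda_1^2/\lambda_-^2}$, and M4 gives $\mathbf 1^\top\Omega\theta\ge(1-\varepsilon)\ell\,\mathbf 1^\top\Omega\mathbf 1$. Since $\mathbf 1^\top\Omega\theta\sim N(0,\mathbf 1^\top\Omega\mathbf 1)$, this event has probability at most $K^{-(1-\varepsilon)^2\gamma}$. Let $\varepsilon\downarrow0$. ∎

The next lemma compares $\pi_{(k)}$ with the probability of lacking few attributes. It allows Algorithm 1 to work without knowing the slopes.

**Lemma 2.** *Fix $\rho\in(0,1)$ and $C>0$, and let $\mathcal U=\{\theta:U(\theta)\le K^\rho(\log K)^C\}$. Then*

$$
P(\theta\in\mathcal U)\lesssim K^{\rho\gamma+\Lambda}\pi_{(k)},\qquad
P(\theta\in\mathcal U,\ A_k=0)\lesssim K^{\rho\gamma+\rho\Lambda}\pi_{(k)}.
$$

*Proof.* By Proposition 1(a), we can choose a centered ball of radius $O(\ell)$ whose complement has probability at most $\pi_{(k)}$. For $\theta\in\mathcal U$ in this ball, define $\theta'_d=\psi(\theta_d)$, where

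$$\psi(x)=\min\{x_+^2+(\rho+\eta)\ell^2,\ (1+\eta)\ell^2\}^{1/2}.$$

By (5), $u_l(\theta')\le e^{O(\ell)}\{K^{-\rho-\eta}u_l(\theta)+K^{-1-\eta}\}$. Summing over $l$ gives $U(\theta')\to0$. Again by (5),

$$u_k(\theta')\gtrsim\max\{K^{-\Lambda},\ K^{-\rho\Lambda}u_k(\theta)\}.$$

The map $\psi$ is 1-Lipschitz and satisfies $\psi(x)^2\le x^2+(\rho+\eta)\ell^2$. Hence (6) gives

$$\theta'^\top\Omega\theta'\le\theta^\top\Omega\theta+2(\rho+\eta)\gamma\log K.$$

Now (7) yields

$$\pi_{(k)}\gtrsim K^{-\rho\gamma}\varphi_\Sigma(\theta)\max\{K^{-\Lambda},\ K^{-\rho\Lambda}u_k(\theta)\}.$$

Integrate over the part of $\mathcal U$ inside the ball, which has polylog volume. ∎

## B Upper Bound for the DINA Model

*Proof of Lemma 1.* Let $Y,Y',Y''$ be the dichotomized responses to the three pure items of attribute $k$. Let $d,d',d''\ge c$ be the differences between their means for masters and non-masters, and let $p=P(A_k=1)\in[c,1-c]$.

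Then $\operatorname{Cov}(Y,Y')=p(1-p)dd'$, and similarly for the other pairs. The joint third central moment is $p(1-p)(1-2p)dd'd''$. Dividing it by the square root of the product of the three covariances gives $(1-2p)/\sqrt{p(1-p)}$, which has a nonvanishing derivative and determines $p$. The covariances then determine $d,d',d''$, and the means determine the item parameters.

In the DINA model, since $\mathbf q_j\ne0$, we have for $j>3K$

$$\mu_{j0}=\min_kE[Y_j\mid A_k=0],\qquad E[Y_j\mid A_k=0]=EY_j-\frac{\operatorname{Cov}(Y_j,Y)}{(1-p)d}.$$

All these maps are Lipschitz on a fixed neighborhood of the possible moment values. By Hoeffding's inequality and a union bound, all $O(JK)$ sample moments have error $O(\sqrt{\log K/n})=o(\delta)$ with probability $1-o(1)$. Plug them in and clip the estimates to their ranges. ∎

*Proof of the upper bound in Theorem 1.* Let $n=\lceil K^{\kappa+\varepsilon}\rceil$. Since $\kappa>1$, we have $\delta\le K^{-1/2}$. Condition on a calibration sample for which Lemma 1 holds.

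**Step 1: Moments of the indicators.** Let $E_1$ and $E_0$ denote expectation given mastery and non-mastery of the attribute of a pure item. For $1\le t\le K^{\gamma+\Lambda+1}$, we claim that $z=z_{j,t}$ satisfies

$$
\begin{gathered}
|E_1z|\le L\delta t^{a/2-1},\qquad \tfrac12\le E_0z\le2,\\
E_1z^2\le Lt^{a-2},\qquad E_0z^2\le Lt^{a-1},\qquad |z|\le Lt^{a-1}.
\end{gathered} \tag{8}
$$

For $a=2$ this is immediate from (3). Suppose $a<2$, and drop the index $j$. On $x\ge1$, the function $\bar G(x)$ is within constant factors of $x^{s-1}e^{-x}$, and $(\log\bar G)'$ is bounded. Since $\tau=O(\log K)$,

$$\bar G(\widehat\nu_i\tau)/\bar G(\nu_i\tau)=1+O(\delta\log K),\qquad i=0,1.$$

By the choice of $\tau$, the value $\bar G(\widehat\nu_0\tau)$ is within polylog factors of $t^{1-a}$. Since $\nu_1\le a\Delta$ and $\nu_0\le\nu_1-\Delta$, we have $\nu_1/\nu_0\ge a/(a-1)$. Hence $\bar G(\nu_1\tau)\le\text{polylog}\cdot t^{-a}$. Finally, $\bar G(\nu_1\tau)/\bar G(\nu_0\tau)\le Ce^{-\Delta\tau}\le1/4$ when $C_0$ is large. Substituting these facts into (4) gives (8). The first bound also uses $t^{-1}\le t^{a/2-1}$.

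**Step 2: Screening.** Put $\rho=1-1/a$ and $M=K^\rho$, and let $V$ be the number of zeros in $\mathbf A$. Given $\mathbf A$, the sum defining $H$ has independent terms bounded by $LM$. By (8), its mean lies in $[V/2-LM,\ 2V+LM]$ and its variance is at most $L(M^2+VM)$.

If $V\le1$, Chebyshev's inequality gives $P(H=1\mid\mathbf A)\ge1/2$. If $V\ge M':=LM\log^2K$, Bernstein's inequality gives $P(H=1\mid\mathbf A)\le e^{-cV/(LM)}$, which is negligible. By a Chernoff bound, $P(V<M',\ U(\theta)>2M')$ is also negligible.

Write $p=\pi_{(k)}$, $b=EH$ and $b_k=E[H(1-A_k)]$. These estimates and Lemma 2 give

$$p/2\le b_k\le b,\qquad b\lesssim K^{\rho\gamma+\Lambda}p,\qquad b_k\lesssim K^{\rho\gamma+\rho\Lambda}p.$$

Proposition 1(a) gives $1\lesssim K^{\gamma+\Lambda}p$. Since $1+(a-1)+(2-a)\rho=3-2/a$, multiplying the bounds yields

$$
b^{a-1}b_k^{2-a}\lesssim K^\kappa p^2. \tag{9}
$$

**Step 3: Error of the statistic.** Fix $j,k,t$. Let $v=EZ$, $\xi_j=1\{\mathbf A\succeq\mathbf q_j\}$ and $\mathrm{se}=\sqrt{v/n}+t^{a-1}/n$. The three factors of $W$ use disjoint items, so they are independent given $\mathbf A$.

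Replacing $\widehat\mu_{j0}$ by $\mu_{j0}$ changes $EW$ by at most $\delta\sqrt v$. After this replacement, the event $A_k=1$ contributes at most $L\delta t^{a/2-1}b\le L\delta\sqrt v$ in absolute value. Therefore $EW$ is within $2L\delta\sqrt v$ of

$$S=\{\mu(\nu_{j1})-\mu_{j0}\}\cdot E_0z_{k,t}\cdot E[H\xi_j(1-A_k)].$$

We have $EW^2\le v$, $|W|\le Lt^{a-1}$ and $0\le Z\le2L^2t^{2a-2}$. By Bernstein's inequality and a union bound, with probability $1-o(1)$ the following hold for all $j,k,t$:

$$|\bar W-S|\le\text{polylog}\cdot\mathrm{se},\qquad |\bar Z-v|\le v/2+\text{polylog}\cdot t^{2a-2}/n.$$

The second bound shows that the threshold in Algorithm 1 is within polylog factors of $K^{\varepsilon/4}\mathrm{se}$.

**Step 4: The decision.** If $q_{jk}=1$, then $\xi_j(1-A_k)=0$. So $S=0$ for every $t$, and $\widehat q_{jk}=1$.

If $q_{jk}=0$, the profile $\mathbf 1^{(k)}$ gives $S\ge cp$. Choose the power of two with $t\le b/b_k<2t$. It belongs to the grid because $t\le2/p$. By (8) and (9),

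$$v\le2L(t^{a-2}b+t^{a-1}b_k)\lesssim K^\kappa p^2,\qquad t^{a-1}\le 2t^{a-1}b_k/p\lesssim K^\kappa p.$$

Thus $\mathrm{se}\lesssim K^{-\varepsilon/2}p$, and $\widehat q_{jk}=0$. The operation count follows because there are $O(JK\log K)$ averages. ∎

## C Lower Bounds for the DINA Model

All our lower bounds use the following design. The intercepts are zero. Items $1,\dots,J-1$ are pure, with at most $m$ per attribute and with parameters $\nu_0=\nu_+-\Delta$ and $\nu_1=\nu_+$. Extra observations can only help an estimator, so we may suppose that every attribute has exactly $m$ such items.

Let $h_0,h_1$ be the joint densities of these $m$ responses under non-mastery and mastery. Given $\mathbf A=\alpha$, the vector $X$ of all pure responses has density

$$f_\alpha(x)=\prod_lh_{\alpha_l}(x_l).$$

We write $f_{(1)}$ for this density at $\alpha=\mathbf 1^{(1)}$.

We compare $\mathbf q_J=\mathbf 1$ with $\mathbf q_J=\mathbf 1^{(1)}$. If an estimator succeeds with probability $2/3$ under both, the two laws of the sample have total variation distance at least $1/3$. The same holds when each law is a mixture over admissible models with the given row.

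*Proof of the lower bound in Theorem 1.* Take $\lambda_1=\lambda_+$ and all other slopes equal to $\lambda_-$. Give item $J$ the parameters $\nu_0,\nu_1$, and fix $a'\in(1,a)$.

The integrals $\int h_0^{a'}h_1^{1-a'}$ and $\int h_1^2/h_0$ are finite. For the Gamma family, this follows from $\nu_1-a'\Delta>0$ and $2\nu_1-\nu_0>0$. In the other families, the likelihood ratios have moments of all orders.

For $0<u\le1/2$, put $\bar h_u=(1-u)h_1+uh_0$. Since $\bar h_u\ge(uh_0)^{2-a'}(h_1/2)^{a'-1}$,

$$
\int\frac{h_0^2}{\bar h_u}\le Cu^{a'-2},\qquad
\int\frac{h_1^2}{\bar h_u}=1+u^2\int\frac{(h_0-h_1)^2}{\bar h_u}\le1+Cu^{a'}. \tag{10}
$$

Let $\mathcal E$ be the event that $\theta\in[\ell/\sqrt{a'},\ \ell/\sqrt{a'}+1]^D$ and $A_l=0$ for some $l\ge2$. On this cube,

$$u_1\gtrsim K^{-\Lambda/a'},\qquad K^{-1/a'}\lesssim u_l\le K^{-1/a'}\quad(l\ge2).$$

In particular $\sum_{l\ge2}u_l\to\infty$, so $P(\mathcal E)\gtrsim K^{-\gamma/a'}$.

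On $\mathcal E$, let $I$ be the first index $l\ge2$ with $A_l=0$. Given $(\theta,I)$, the density $f_{\theta,I}$ of $X$ is a product. Its factors are $h_1$ for $2\le l<I$, $h_0$ for $l=I$, and $\bar h_{u_l}$ otherwise. Let $f_{\mathcal E}$ be the density of $X$ given $\mathcal E$. Jensen's inequality and (10) give

$$
\int\frac{f_{(1)}^2}{f_{\mathcal E}}
\le E\Big[\int\frac{f_{(1)}^2}{f_{\theta,I}}\,\Big|\,\mathcal E\Big]
\le C\Big(1+\frac CK\Big)^KE[u_1^{a'-2}\mid\mathcal E]
\lesssim K^{\Lambda(2-a')/a'}.
$$

The two densities of $(X,R_J)$ differ by $\pi_{(1)}f_{(1)}(g_{\nu_1}-g_{\nu_0})$. The density under $\mathbf q_J=\mathbf 1$ is at least $P(\mathcal E)f_{\mathcal E}g_{\nu_0}$. By Proposition 1(b), their chi-square divergence satisfies

$$
\chi^2\le\frac{C\pi_{(1)}^2}{P(\mathcal E)}\int\frac{f_{(1)}^2}{f_{\mathcal E}}
\lesssim K^{-2\gamma-2\Lambda+\gamma/a'+\Lambda(2-a')/a'}=K^{-\kappa(a')}.
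$$

The divergence for $N$ examinees is $(1+\chi^2)^N-1$, and it must stay bounded away from zero. Hence $N\gtrsim K^{\kappa(a')}$. Let $a'\uparrow a$. ∎

*Proof of Proposition 2.* Use the same two DINA items, with all slopes equal to $\lambda_-$. The two laws for one examinee are within total variation $\pi_{(1)}$, so $N\ge1/(3\pi_{(1)})$.

If $\theta_1\le(\log K)/(2\lambda_-)$, each attribute in group 1 is lacking with probability at least $1/(1+\sqrt K)$. Hence

$$\pi_{(1)}\le e^{-c\sqrt K}+\exp\{-\log^2K/(8\lambda_-^2)\}.$$

Every DINA model is an all-effect model, so the bound applies to both classes. ∎

## D Upper Bounds for the All-effect Model

Put $p_*=K^{-\gamma-\Lambda-1}$. By Proposition 1(a), $\pi_{\mathbf 1}\ge p_*$ and $\pi_{(k)}\ge p_*$ for all $k$. After calibration, the statistic (3) satisfies $|z_k|\le C$ and $E[z_k\mid\mathbf A]=1-A_k+O(\delta)$ for $k\le K$. Below, $j>3K$.

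*Proof of the upper bounds in Theorem 2(b) and (c).* Let $x(\nu)=1+\nu-\nu_-$ for normal and Poisson responses, and $x(\nu)=1+1/\nu_--1/\nu$ for Gamma responses. Then $x$ is increasing, $1\le x\le C$, and $x(\nu)\le e^{-c}x(\nu')$ whenever $\nu\le\nu'-\Delta$.

Choose an integer $r=O(\log K)$ with $e^{-cr}\le p_*^2/4$, and define

$$\Psi_{jk}=E\big[x(\nu_{j,\mathbf A})^r\,(1-A_k-p_*/2)\big].$$

Let $x_*=x(\nu_{j,\mathbf 1})$, the largest value for item $j$.

- If $q_{jk}=0$, the profile $\mathbf 1^{(k)}$ attains $x_*$. So $\Psi_{jk}\ge x_*^r(p_*-p_*/2)\ge p_*/2$.
- If $q_{jk}=1$, every non-master of attribute $k$ has $x\le e^{-c}x_*$. So $\Psi_{jk}\le x_*^r(e^{-cr}-p_*^2/2)\le-p_*^2/4$.

It therefore suffices to estimate every $\Psi_{jk}$ within $p_*^2/8$. We use the following standard unbiased estimators, where $\mathrm{He}_i$ is the probabilists' Hermite polynomial.

| Family | Target | Estimator | Second moment |
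|---|---|---|---|
| Normal | $\nu^i$ | $\sigma^i\mathrm{He}_i(R/\sigma)$ | $\sum_l\binom il^2l!\,\sigma^{2l}\nu^{2i-2l}\le C^ii!$ |
| Poisson | $\nu^i$ | $R(R-1)\cdots(R-i+1)$ | $\sum_l\binom il^2l!\,\nu^{2i-l}\le C^ii!$ |
| Gamma | $\nu^{-i}$ | $R^i\,\Gamma(s)/\Gamma(s+i)$ | $\nu^{-2i}\,\Gamma(s)\Gamma(s+2i)/\Gamma(s+i)^2\le C^i$ |

Expanding $x(\nu)^r$ gives an unbiased estimator $T(R)$ of it. The second moment of $T(R)$ is at most $C^rr!$, and at most $C^r$ in the Gamma case.

Average $T(R_j)(z_k-p_*/2)$ over $n$ examinees, after calibrating on $n$ others. The bias for $\Psi_{jk}$ is at most $C^r\delta$. The variance is at most $C^rr!/n$, or $C^r/n$ in the Gamma case. Now $C^r=K^{O(1)}$ and $r!=K^{O(\log\log K)}$. Chebyshev's inequality and a union bound over the pairs $(j,k)$ give the stated sample sizes. ∎

For binary responses we use the following consequence of Polyanskiy et al. (2017, Theorem 3) or De et al. (2017, Theorem 1.1).

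> Fix a flip probability in $(0,1/2)$ and a constant $B>0$. Suppose we observe samples from an arbitrary distribution on $\{0,1\}^d$ after independent bit flips. Then the probability of any given point can be estimated within $d^{-B}$, with success probability at least $2/3$, from $\exp\{O(d^{1/3}\log^{2/3}d)\}$ samples.

*Proof of the upper bound in Theorem 2(a).* For each $k\le K$, generate a bit with success probability $1/2+c_0(1-2z_k)$, where $c_0>0$ is a small constant. Given $\mathbf A$, its mean is $1/2+c_0(2A_k-1)+O(\delta)$. Also flip $R_j$ with probability $1/2-c_0$. Up to total variation $O(K\delta)$, the result is a sample of $(\mathbf A,R_j)$ with independent flips of probability $1/2-c_0$.

Apply the quoted result, taking medians over $O(\log K)$ batches. With $n_0=\exp\{O(K^{1/3}\log^{2/3}K)\}$ examinees, this estimates all probabilities $P(\mathbf A=\alpha,R_j=y)$ within $o(p_*)$, for $y\in\{0,1\}$ and $\alpha\in\{\mathbf 1,\mathbf 1^{(1)},\dots,\mathbf 1^{(K)}\}$. Calibrating on $(n_0K)^3$ further examinees makes the accumulated total variation $O(n_0K\delta)=o(1)$.

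With probability $1-o(1)$, we thus estimate every difference $\mu(\nu_{j,\mathbf 1})-\mu(\nu_{j,\mathbf 1^{(k)}})$ within $o(1)$. This difference is zero if $q_{jk}=0$ and at least $c$ otherwise. ∎

## E Lower Bounds for the All-effect Model

The lower bound in Theorem 2(c) follows from Theorem 1. For the others, use the design of Section C with all slopes equal to $\lambda_-$.

The next lemma shows that a unit change at the profile $\mathbf 1^{(1)}$ can be hidden by very small changes at other profiles. Let $V'(\alpha)$ count the zeros among $\alpha_2,\dots,\alpha_K$.

**Lemma 3.** *Suppose $\chi_0:=\int(h_0-h_1)^2/h_1<\infty$. Fix $\varepsilon\in(0,1/4]$, and let $\mathcal B=\{\alpha:K^\varepsilon/4\le V'(\alpha)\le K^{3/4}\}$. For large $K$ there is a function $\zeta:\{0,1\}^K\to\mathbb R$ such that:*

*(i) $\zeta(\mathbf 1^{(1)})=1$, $\zeta(\mathbf 1)=0$, and $|\zeta(\alpha)|\le K^{-\varepsilon/2}$ for $\alpha\ne\mathbf 1^{(1)}$;*

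*(ii) $\big\|\sum_\alpha\pi_\alpha\zeta(\alpha)f_\alpha\big\|_1\le\exp(-K^{1/3-\varepsilon})$;*

*(iii) $\sum_{\alpha\notin\mathcal B,\ \alpha\ne\mathbf 1^{(1)}}\pi_\alpha|\zeta(\alpha)|\le\exp(-K^{\varepsilon/2})$.*

*Proof.* **Construction.** Put $r=\lceil K^{1/3-\varepsilon}\rceil$ and $t_0=K^{\varepsilon-1}$. Define

$$\beta_0=1,\qquad \beta_i=2(-1)^i\binom{2r}{r+i}\Big/\binom{2r}{r}\quad(1\le i\le r).$$

Then $|\beta_i|\le2$. A central difference of order $2r$ annihilates polynomials of lower degree, so, with $0^0=1$,

$$
\sum_{i=0}^r\beta_i\,i^{2p}=0\qquad\text{for all integers }0\le p<r. \tag{11}
$$

Let $\Pi_i$ be the following law on profiles. Draw $t$ uniformly from $[t_0,2t_0]^D$ and set $\alpha_1=0$. Then, independently for $l\ge2$, set $\alpha_l=0$ with probability $i^2t_{d(l)}$. In particular, $\Pi_0$ is the point mass at $\mathbf 1^{(1)}$. Define

$$\omega=\sum_{i=0}^r\beta_i\Pi_i,\qquad \zeta(\alpha)=\frac{\pi_{(1)}\,\omega(\alpha)}{\pi_\alpha\,\omega(\mathbf 1^{(1)})}.$$

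**Proof of (iii).** Under $\Pi_i$ with $i\ge1$, the conditional mean of $V'$ given $t$ lies between $K^\varepsilon/2$ and $CK^{2/3}$. Chernoff bounds give

$$\sum_{i\ge1}|\beta_i|\,\Pi_i(\mathcal B^c)\le4r\exp(-K^\varepsilon/16).$$

Hence $\omega(\mathbf 1^{(1)})=1+o(1)$, so $\zeta$ is well defined, and (iii) follows.

**Proof of (i).** The two equalities are immediate, and $\zeta(\alpha)=0$ whenever $\alpha_1=1$. For the remaining profiles, we show that the probit law dominates a multiple of each $\Pi_i$.

The vector with coordinates $v_d=1-\Phi(\lambda_-\theta_d)$ has density

$$\varphi_\Sigma(\theta)\Big/\prod_d\lambda_-\varphi(\lambda_-\theta_d),$$

where $\varphi$ is the standard normal density. Fix $1\le i\le r$, and let $v\in[i^2t_0,2i^2t_0]^D$. The coordinates of $v$ lie between $1/K$ and $o(1)$ and are within a factor two of each other. Therefore $0\le\theta_d\le\ell$ and $|\theta_d-\theta_{d'}|\le C$.

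By (6), $\varphi_\Sigma(\theta)\ge cK^{-\gamma}$. By the normal tail bounds, $\varphi(\lambda_-\theta_d)\le C\ell\,i^2t_0$. So on this cube the density of $v$ is $\gtrsim K^{-\gamma}$ times the uniform density. Also $P(A_1=0\mid\theta)\ge i^2t_0$ there. Hence, uniformly in $i$ and $\alpha$,

$$\pi_\alpha\gtrsim K^{-\gamma}\,i^2t_0\,\Pi_i(\alpha).$$

Proposition 1(b) gives $\pi_{(1)}\lesssim K^{-\gamma-1}$. For $\alpha\ne\mathbf 1^{(1)}$ we conclude that

$$|\zeta(\alpha)|\lesssim\sum_{i\ge1}\frac1{Ki^2t_0}\le2K^{-\varepsilon}.$$

**Proof of (ii).** Given $t$, the density of $X$ under $\Pi_i$ is

$$F_i=h_0(x_1)\prod_{l\ge2}\{h_1+i^2t_{d(l)}(h_0-h_1)\}(x_l).$$

Expand the product over the subsets $T\subseteq\{2,\dots,K\}$ on which the factor $h_0-h_1$ is chosen. The terms are orthogonal in $L^2(1/f_{(1)})$. By the Cauchy–Schwarz inequality and (11),

$$
\begin{aligned}
\Big\|\sum_i\beta_iF_i\Big\|_1^2
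&\le\sum_T\Big(\sum_i\beta_ii^{2|T|}\Big)^2\prod_{l\in T}\chi_0t_{d(l)}^2\\
&\le\sum_{p\ge r}\Big(\frac{eK}p\Big)^p(2r^{2p+1})^2(4\chi_0t_0^2)^p\\
&\le4r^2\sum_{p\ge r}(4e\chi_0Kt_0^2r^3)^p.
\end{aligned}
$$

Since $Kt_0^2r^3=O(K^{-\varepsilon})$, this is at most $e^{-4r}$. Take square roots, average over $t$, and multiply by $\pi_{(1)}/\omega(\mathbf 1^{(1)})\le2$ to obtain (ii). ∎

*Proof of the lower bound in Theorem 2(a) and of Corollary 1.* All observed responses are binary, with success probability $\mu(\nu)\in(0,1)$. Take $h_0,h_1$ to be the laws of these binary responses, so that Lemma 3 applies. Let $\mu_+=\mu(\nu_+)$, and let $\mu_\circ$ be the midpoint of $[\mu(\nu_-),\mu(\nu_+-\Delta)]$.

In the first model, item $J$ has success probability $\mu_+$ on $\{\mathbf 1,\mathbf 1^{(1)}\}$ and $\mu_\circ$ elsewhere. It satisfies M2 with $\mathbf q_J=\mathbf 1^{(1)}$.

In the second model, subtract $(\mu_+-\mu_\circ)\zeta(\alpha)$ from these probabilities. By (i), the value at $\mathbf 1$ is still $\mu_+$, and every other value is $\mu_\circ+o(1)$. This model satisfies M2 with $\mathbf q_J=\mathbf 1$.

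By (ii), the two laws for one examinee are within total variation $\exp(-K^{1/3-\varepsilon})$. Hence $N\ge\frac13\exp(K^{1/3-\varepsilon})$, and $\varepsilon$ can be arbitrarily small. ∎

*Proof of the lower bound in Theorem 2(b).* For normal and Poisson responses $\chi_0<\infty$. Apply Lemma 3 with $\varepsilon=1/4$.

**Step 1: Imitating the top response law.** Take $n+1$ equally spaced nodes $\nu^{(0)}=\nu_-,\dots,\nu^{(n)}=\nu_+-\Delta$. Let $w=\sum_iw_i\delta_{\nu^{(i)}}$ be the signed measure whose weights are the Lagrange basis polynomials evaluated at $\nu_+$. Here $\delta_\nu$ denotes a point mass. The measure $w$ integrates every polynomial of degree at most $n$ to its value at $\nu_+$. With $\varrho=(\nu_+-\nu_-)/(\nu_+-\Delta-\nu_-)$,

$$\sum_i|w_i|\le\sum_i\frac{(\varrho n)^n}{i!\,(n-i)!}\le(2e\varrho)^n.$$

Choose $n=\lfloor c\log K\rfloor$ with $c$ so small that $(2e\varrho)^n\le K^{1/10}$.

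In both families,

$$\int\frac{g_\nu g_{\nu'}}{g_{\nu_+}}=\exp\{(\nu-\nu_+)(\nu'-\nu_+)/v\},$$

with $v=\sigma^2$ for normal responses and $v=\nu_+$ for Poisson responses. Writing $g_w=\sum_iw_ig_{\nu^{(i)}}$, we obtain

$$
\|g_w-g_{\nu_+}\|_1^2\le\sum_{p>n}\frac{\big\{\sum_iw_i(\nu^{(i)}-\nu_+)^p\big\}^2}{v^p\,p!}\le\frac{C^n}{n!}\le K^{-c\log\log K}. \tag{12}
$$

**Step 2: Two priors on item $J$.** Let $\mathrm{Unif}$ be the uniform law on the nodes.

Under the first prior, $\nu_{J,\alpha}=\nu_+$ on $\{\mathbf 1,\mathbf 1^{(1)}\}$. On $\mathcal B$, draw one value from $\mathrm{Unif}$ independently for each $(\alpha_2,\dots,\alpha_K)$, and use it for both values of $\alpha_1$. All other values equal $\nu_-$. Every realization satisfies M2 with $\mathbf q_J=\mathbf 1^{(1)}$.

Under the second prior, $\nu_{J,\mathbf 1}=\nu_+$. For each $\alpha\in\mathcal B$, draw $\nu_{J,\alpha}$ independently from

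$$\mathrm{Unif}+\zeta(\alpha)(\delta_{\nu_-}-w).$$

This is a probability measure, because $w$ has total mass one and $K^{-1/8}(1+K^{1/10})\le1/(n+1)$. All other values equal $\nu_-$. Every realization satisfies M2 with $\mathbf q_J=\mathbf 1$.

**Step 3: One examinee.** Average the density of $(X,R_J)$ over each prior. The second average minus the first is

$$
\Big(\sum_{\alpha\in\mathcal B\cup\{\mathbf 1^{(1)}\}}\pi_\alpha\zeta(\alpha)f_\alpha\Big)(g_{\nu_-}-g_w)+\pi_{(1)}f_{(1)}\,(g_w-g_{\nu_+}).
$$

By (ii), (iii) and (12), its $L^1$ norm is at most

$$(1+K^{1/10})\big(e^{-K^{1/12}}+e^{-K^{1/8}}\big)+\|g_w-g_{\nu_+}\|_1\le K^{-c\log\log K}.$$

**Step 4: The whole sample.** Say that a *collision* occurs if two examinees have profiles in $\mathcal B$ that agree in coordinates $2,\dots,K$. Given profiles with no collision, different examinees use independent or constant item parameters. So each prior mixture is within total variation $P(\text{collision})$ of the $N$-fold product of its averaged law.

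The law of $(A_2,\dots,A_K)$ is invariant under permutations within groups. A profile in $\mathcal B$ has zeros in at most half of these coordinates in each group. Since $\binom{p}{i}\ge2^i$ for $i\le p/2$, its orbit has at least $2^{V'}\ge2^{K^{1/4}/4}$ elements. Each such pattern therefore has probability at most $2^{-K^{1/4}/4}$, and

$$P(\text{collision})\le N^2\,2^{-K^{1/4}/4}.$$

The two mixtures are consequently within total variation

$$2N^2\,2^{-K^{1/4}/4}+NK^{-c\log\log K}.$$

This can reach $1/3$ only if $N\ge K^{c'\log\log K}$ for some constant $c'>0$. ∎
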